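# Learned Volatility and Residual Resampling: The Limit of Multi-Step Forecasts under Stochastic Volatility

Claude

*Autonomous unpublished manuscript*

## Abstract

ProbRes and filtered historical simulation forecast a time series by learning a volatility function and feeding resampled normalized residuals back through it. Their guarantees assume that the ideal normalized residuals are i.i.d., which generally fails when volatility is latent. We determine what this procedure forecasts under stochastic volatility, when the regressions and the residual law are exact. The data are observed $n\to\infty$ times per unit of time. The state equation has Lipschitz coefficients and bounded diffusion, and the innovations have a regular density with more than four moments.

Forecasts are correct at horizons $o(n)$. At horizons of order $n$, if log-volatility is Markov and uniformly elliptic, the forecast converges to the true diffusion *plus an explicit spurious drift*. In one dimension, and under an exponential moment condition, regressing the $r$th absolute power of the residuals is valid for all such dynamics if and only if $r=\mathbf E s^3/(2\mathbf E s^2)$, where $s$ is the scale score of the innovations. For the logarithm used by ProbRes, we give a stationary model with Gaussian innovations in which the limiting coverage of prediction intervals tends to zero with the horizon. One additional mean regression restores validity in every dimension, including models with leverage and hidden factors.

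## 1 Introduction

Wang, Zhang and Wang [1] build probabilistic forecasts from two mean forecasters. The first predicts the series, and the second predicts the logarithm of the squared residuals. Their method, ProbRes, then simulates the future by resampling the normalized residuals. The logarithm biases the volatility estimate, but in their model the bias is constant and cancels. Any power of the absolute residuals with a finite mean would serve equally well.

This argument requires volatility to be a function of past observations. Suppose instead that volatility has its own source of noise. A learner can still track it accurately, and one-step forecasts remain nearly correct. Risk management and pricing, however, concern horizons over which volatility changes. Does simulating the learned model give the right distribution at those horizons?

We answer this question for the population version of the method, in a high-frequency limit and under the regularity conditions of Section 3. The answer depends on the transformation. Let a scalar log-volatility follow $dh=b(h)d\tau+\nu(h)dB$, with $\nu$ bounded away from zero, and let $\bar\nu$ be the stationary mean of $\nu$. Learn volatility by regressing the $r$th absolute power of the residuals, where $r=0$ denotes the logarithm. Then the forecast follows

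$$
dh=\Big\{b(h)+\frac{r-r_*}{2}\,\nu(h)\big(\nu(h)-\bar\nu\big)\Big\}d\tau+\nu(h)\,dB. \tag{1}
$$

The number $r_*$ depends only on the innovation law. Table 1 shows that the logarithm has a spurious drift even for Gaussian innovations. The exact conditional variance has one for Laplace and Student innovations.

**Table 1.** The valid power, and the spurious drift in units of $\nu(\nu-\bar\nu)$.

| Innovations | $r_*$ | Logarithm ($r=0$) | Conditional variance ($r=2$) |
|---|---|---|---|
| Gaussian | $2$ | $-1$ | $0$ |
| Laplace | $1$ | $-1/2$ | $1/2$ |
| Student $t_k$, $k>4$ | $\frac{2(k-1)}{k+5}$ | $-\frac{k-1}{k+5}$ | $\frac{6}{k+5}$ |

Within this setting, our contributions are the following.

- **The exact limit of the forecast.** We identify the spurious drift in any dimension, with leverage, when log-volatility is Markov and uniformly elliptic. This gives a necessary and sufficient condition for validity (Theorem 4.3).
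- **Failure with perfect learners.** In an explicit stationary model, ProbRes intervals for cumulative returns have limiting coverage that tends to zero with the horizon (Theorem 5.1).
- **A repair that needs no model of the dynamics.** A third mean regression makes the forecast valid for all dynamics in our class, including hidden factors and degenerate noise. Within the class of rules in Definition 4.1, its second-order bias is the only one with this property (Corollary 4.4).

## 2 Related work and motivations

**Residual resampling.** Resampling volatility-normalized residuals is known as filtered historical simulation [2]. Bootstrap prediction has been developed for GARCH models [3] and for nonparametric autoregressions [4, 5]. Politis and Wu [5] prove consistency at each fixed horizon. These works, like [1], assume that the data follow an observation-driven recursion with i.i.d. innovations.

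**Misspecified ARCH models.** The closest work is by Nelson and Foster [6]. They show that a misspecified ARCH model can filter well and forecast badly. They also show that it forecasts correctly in the diffusion limit if it is specified to reproduce the first two conditional moments of the state increments. Diffusion limits of prescribed score-type recursions are derived in [7, 8, 9].

Our recursion is not prescribed. It is the exact regression on the observed past, driven by its own residual law. We determine when this learned object has the required moments, and find its error when it does not. Wang [10] proved that GARCH and stochastic volatility experiments are not asymptotically equivalent, and Remark 4.5 gives a related separation.

**Ideas used in the proofs.** The filtering rate $n^{-1/4}$, the optimality of the score update and the associated Riccati equation are due to Nelson and Foster [11] and Nelson [12], for ARCH filters. We need versions for the exact conditional mean, and obtain them by a van Trees argument [13]. Splitting a predictive density into a shift along a parametric family and an orthogonal part follows Komaki [14]. Our use of likelihood ratios and the one-step correction follow Le Cam; see [15].

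## 3 Resampling forecasts under latent volatility

We keep the mean equation $x_t=F(x_{t-1},\dots,x_{t-q})+\zeta_t$ of [1], with $x_t\in\mathbf R^d$. The residuals now follow the stationary model

$$
\zeta_t=e^{h_t}\eta_t,\qquad
Z_{t+1}=Z_t+\frac{b(Z_t)}{n}+\frac{\lambda(Z_t)\eta_t+\gamma(Z_t)\xi_t}{\sqrt n}. \tag{2}
$$

Exponentials, logarithms and products of vectors act coordinatewise. The state $Z_t\in\mathbf R^m$ is unobserved, and $h_t$ consists of its first $d$ coordinates. The $\eta_t$ are i.i.d. with density $f$, mean zero and covariance $\Omega$. The $\xi_t$ are i.i.d. standard Gaussian vectors, independent of the $\eta_t$. The coefficient $\lambda$ produces leverage. By rescaling $\eta$ and translating $h$, we take $\mathbf E\log\eta^2=0$.

Assumptions 1 and 2 are stated in full in Appendix A. They require Lipschitz coefficients, bounded $\lambda$ and $\gamma$, moments of an order above four, and smoothness of $f$ under rescaling. They also require the law of $Z_0$ to converge to a limit $\pi$.

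Let $f_u$ be the density of $e^u\eta$. Define

$$
s=\frac{\nabla_uf_u}{f}\Big|_{u=0},\qquad H=\frac{\nabla_u^2f_u}{f}\Big|_{u=0},\qquad \mathcal I=\mathbf E[s(\eta)s(\eta)^\top].
$$

### 3.1 Training stage

We grant the first stage exact knowledge of $F$, so the information at time $t$ is $\mathcal Y_t=\sigma(\zeta_j:j<t)$. A *volatility rule* is a measurable function $a_t=\mathcal A_n(\zeta_{t-1},\zeta_{t-2},\dots)$, interpreted as log-volatility.

**Algorithm 1 (training, with an optional correction).**

1. Regress $\frac12\log\zeta_t^2$ on the past. This gives $\hat h_t=\mathbf E[h_t\mid\mathcal Y_t]$ and the normalized residuals $\hat\eta_t=e^{-\hat h_t}\zeta_t$.
2. For the *logarithmic rule* of ProbRes, put $a_t=\hat h_t$.
3. For the *corrected rule*, run one more regression and put $a_t=\hat h_t+\mathbf E[\psi_n(\hat\eta_t)\mid\mathcal Y_t]$.

Here $\psi_n$ is any sequence of continuous functions with $\psi_n\to\mathcal I^{-1}s$ in $L^2(f)$ and $\|\psi_n\|_\infty\le\log n$. No rate of convergence is needed.

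For $r>0$, the *power rule* is $a_{t,i}=r^{-1}\log\mathbf E[|\zeta_{t,i}|^r\mid\mathcal Y_t]$. The case $r=2$ is filtered historical simulation with the exact conditional variance. Whenever we use a power rule, we assume

$$
\mathbf E|\eta|^r<\infty,\qquad \limsup_n\mathbf E e^{\kappa|h_0|}<\infty\quad\text{for all }\kappa>0. \tag{3}
$$

**Remark 3.1.** A suitable $\psi_n$ can be obtained from the law of $\hat\eta_t$ by score matching [16]. For smooth compactly supported $g$, we have $\mathbf E[s_i(\eta)g(\eta)]=\mathbf E[\eta_i\partial_ig(\eta)]$. The projection of $s$ on $k$ such functions is therefore determined by means of bounded continuous functions of $\eta$. These means are the limits of the corresponding means of $\hat\eta_t$. Use a system with dense span, normalize the projection by its second moment matrix, and let $k$ grow slowly enough.

### 3.2 Forecasting stage

**Algorithm 2 (forecasting from time 0).** Set $\zeta_t^*=\zeta_t$ for $t<0$. For $t=0,\dots,J-1$, draw $\eta_t^*$ independently from the stationary law of $e^{-a_0}\zeta_0$, and put

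$$
\zeta_t^*=\exp\{\mathcal A_n(\zeta^*_{t-1},\zeta^*_{t-2},\dots)\}\,\eta_t^*.
$$

Adding a constant to the rule does not change this forecast. Write $\mathbf E^*$ for expectation over the simulation, given $\mathcal Y_0$.

Let $\Pi_n$ be the path of cumulative residuals and realized covariances, that is, the linear interpolation of

$$
\frac jn\longmapsto\Big(n^{-1/2}\sum_{t=0}^{j-1}\zeta_t,\ \ n^{-1}\sum_{t=0}^{j-1}\zeta_t\zeta_t^\top\Big).
$$

Let $\Pi_n^*$ be its simulated counterpart. We call a rule **valid** if, for every $\tau_0>0$ and every bounded continuous functional $\Phi$ of paths on $[0,\tau_0]$,

$$
\mathbf E^*\Phi(\Pi_n^*)-\mathbf E[\Phi(\Pi_n)\mid\mathcal Y_0]\to0\quad\text{in }L^1.
$$

**Remark 3.2.** Algorithm 2 is the infinite-data version of the algorithm in [1]. Fix $n$, $J$ and a continuous rule with finitely many lags. Suppose that the fitted rule converges locally uniformly, the initial residuals converge, and the empirical residual law converges weakly. Then the fitted forecast converges to Algorithm 2 by the continuous mapping theorem.

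The model in [1] allows signed residuals as inputs, while its implementation uses only their squares. The two choices agree here when $\lambda=0$ and $f$ is even in each coordinate.

## 4 Theoretical justification

### 4.1 Further discussion of Section 3

Write $D_t=h_t-\hat h_t$ for the filtering error, and put $V_t=\mathbf E[D_tD_t^\top\mid\mathcal Y_t]$. Let $\beta,\Lambda,\Gamma$ be the first $d$ rows of $b,\lambda,\gamma$, and put $\Sigma=\Gamma\Gamma^\top$. Let $K(z)$ be the positive semidefinite solution of

$$
K(z)\,\mathcal I\,K(z)=\Sigma(z),
$$

and put $\bar K=\int K\,d\pi$. We will prove that $\sqrt nV_t-K(Z_t)\to0$ in $L^2$.

The true one-step law is a scale mixture of $f$ with spread $V_t$. Pooling the residuals replaces this spread by its average, an error of order $n^{-1/2}$. The rule reacts to each simulated observation with a gain of order $n^{-1/2}$. Over $n$ steps, the product of the two has an effect of order one. That effect depends on how the bias of the rule varies with $V_t$.

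**Definition 4.1.** Let $\mathcal R$ be a linear map from symmetric $d\times d$ matrices to $\mathbf R^d$. A rule has *curvature* $\mathcal R$ if, for some constants $c_n$,

$$
\mathbf E\Big[1\wedge\big|a_t-c_n-\hat h_t-\tfrac12\mathcal R[V_t]\big|^2\Big]=o(1/n).
$$

With $M:H=\operatorname{tr}(MH)$, define

$$
\mathcal R_*[M]=\mathcal I^{-1}\,\mathbf E\big[s(\eta)\,(M:H(\eta))\big].
$$

**Proposition 4.2.** *Under Assumptions 1 and 2, the logarithmic rule has curvature $0$ and the corrected rule has curvature $\mathcal R_*$. If (3) also holds, the power rule has curvature $\mathcal R[M]=r(M_{11},\dots,M_{dd})^\top$. These statements remain true if the regressions use finitely many lags and the number of lags grows fast enough with $n$.*

Learning errors of size $o(n^{-1/2})$ in $L^2$ do not change the curvature.

### 4.2 Validity of the resampling procedure

**Theorem 4.3.** *Suppose that Assumptions 1 and 2 hold and that the rule has curvature $\mathcal R$. Put*

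$$
\theta(z)=\tfrac12(\mathcal R-\mathcal R_*)[K(z)-\bar K].
$$

*(a) The total variation distance between the simulated and true conditional laws of the next $J$ observations has mean square at most $CJ/n$.*

*(b) If $\theta\equiv0$, the rule is valid.*

*(c) Suppose that $m=d$ and that $\Sigma$ is uniformly positive definite. Let $W$ and $B$ be independent Brownian motions with covariances $\Omega$ and $\mathrm{Id}$. Let $Q_z$ be the law of $(X,[X])$, where $X_0=0$, $h_0=z$ and*

$$
dX=e^h\,dW,\qquad dh=\{b(h)+K(h)\,\mathcal I\,\theta(h)\}\,d\tau+\lambda(h)\,dW+\gamma(h)\,dB. \tag{4}
$$

*Define $P_z$ in the same way without the term $K\mathcal I\theta$. Then, for every bounded continuous $\Phi$ on paths over a finite interval,*

$$
\mathbf E^*\Phi(\Pi_n^*)-Q_{h_0}\Phi\to0,\qquad \mathbf E[\Phi(\Pi_n)\mid\mathcal Y_0]-P_{h_0}\Phi\to0\qquad\text{in }L^1.
$$

*In this case the rule is valid if and only if $\theta\equiv0$.*

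The proof is in Appendix A. All other proofs are in Appendix B.

**Corollary 4.4.** *Fix $f$ satisfying Assumption 2.*

*(i) Every rule with curvature $\mathcal R_*$, and in particular the corrected rule, is valid for all dynamics satisfying Assumption 1.*

*(ii) For every $\mathcal R\ne\mathcal R_*$, there are dynamics under which no rule with curvature $\mathcal R$ is valid. They can be chosen to satisfy Assumption 1, the conditions of Theorem 4.3(c), and the bound on $h_0$ in (3).*

*(iii) If $d=1$, then $\mathcal R_*$ is multiplication by*

$$
r_*=\frac{\mathbf E s(\eta)^3}{2\,\mathbf E s(\eta)^2}.
$$

*In the setting of Theorem 4.3(c), the logarithmic and power rules then have the drift in (1), with $\nu=|\gamma|$. They are valid if and only if $r=r_*$ or $\nu$ is constant.*

**Remark 4.5.** Part (b) of the theorem cannot be strengthened to convergence in total variation. Take $d=m=1$, Gaussian $f$, and a nonconstant $\nu$ bounded away from zero. The limiting likelihood ratio in Appendix A is then nondegenerate even when $\theta\equiv0$. It is driven by the fourth Hermite polynomial of the standardized innovations, which does not affect the limit of $\Pi_n$.

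## 5 Examples

**Univariate innovations.** For Gaussian innovations, $s(\eta)+1$ is $\chi_1^2$. For Laplace innovations it is standard exponential. For Student $t_k$ innovations it is $(k+1)$ times a $\mathrm{Beta}(1/2,k/2)$ variable. The second and third central moments of these laws give Table 1. For the $t_5$ law used in the simulations of [1], the valid power is $4/5$.

**Correlated innovations.** Let $f$ be bivariate Gaussian with correlation $\rho\ne0$. Then $s_1(x)=x_1(\Omega^{-1}x)_1-1$, and

$$
\mathbf E[s_1H_{12}]=\partial_{u_1}\partial_{u_2}\mathbf E\, s_1(e^u\eta)\big|_{u=0}=-\frac{\rho^2}{1-\rho^2}\ne0.
$$

Thus $\mathcal R_*[M]$ depends on $M_{12}$. By Corollary 4.4, neither the logarithm nor any power is valid for all dynamics, whereas the corrected rule is.

**Loss of coverage.** Take $d=m=1$, $\lambda=0$ and Gaussian $f$. Let $b$ and $\gamma$ be continuous and linear on $[-3,-2]$, with

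$$
b(z)=\begin{cases}1,&z\le-3,\\0,&-2\le z\le0,\\-z,&z\ge0,\end{cases}\qquad
\gamma(z)=\begin{cases}2,&z\le-3,\\1,&z\ge-2.\end{cases}
$$

**Theorem 5.1.** *This model satisfies Assumptions 1 and 2. Fix a nominal level in $(0,1)$. Let $\mathcal C_{n,\tau}$ be the equal-tailed prediction interval for $\sum_{0\le t<n\tau}\zeta_t$ given by Algorithm 2 with the logarithmic rule. Then*

$$
\lim_{\tau\to\infty}\ \lim_{n\to\infty}\ \mathbf P\Big(\sum_{0\le t<n\tau}\zeta_t\in\mathcal C_{n,\tau}\Big)=0.
$$

*With the corrected rule, the inner limit equals the nominal level for every $\tau>0$.*

Here the true volatility is recurrent, while the volatility in the limiting ProbRes forecast collapses to zero.

## 6 Discussion

When volatility is latent, the bias of a volatility regression varies with the uncertainty about volatility. The variation vanishes at any fixed horizon, but recursive simulation accumulates it into a drift. Under our assumptions, a regression on the estimated scale score cancels this drift. The resulting method still uses only mean forecasters and ordinary resampling.

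**Limitations and future work.** Our theorems concern population forecasts. We do not bound the training size or the context length needed to approach them. The bounded coefficients exclude the untruncated Heston model, and we do not treat jumps or rough volatility. With hidden factors we prove validity of the corrected rule, but we do not identify the limit of an invalid rule.

## Appendix A. Proof of Theorem 4.3

**Assumptions.** Fix $p\in(4,6]$, and let $\mathcal G_t=\sigma(Z_j,\ j\le t;\ \eta_j,\xi_j,\ j<t)$.

1. The functions $b,\lambda,\gamma$ are Lipschitz, and $\lambda,\gamma$ are bounded. For all large $n$, the process $(Z_t,\eta_t,\xi_t)_{t\in\mathbf Z}$ is stationary and $(\eta_t,\xi_t)$ is independent of $\mathcal G_t$. Moreover, $\sup_n\mathbf E|Z_0|^p<\infty$, and the law of $Z_0$ converges weakly to $\pi$.

2. The density $f$ is positive on $(\mathbf R\setminus\{0\})^d$, with mean zero and nonsingular covariance. Both $\eta$ and $\log\eta^2$ have finite $p$th moments. The map $u\mapsto f_u(x)$ is $C^3$. There are $\delta>0$ and $\mathcal M\in L^4(f)$ such that $|\partial_u^\alpha f_u|\le\mathcal Mf$ for $|u|\le\delta$ and $|\alpha|\le3$.

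Assumption 2 holds for all the innovation laws in Section 5.

### A.1 Preliminaries

We write $A_t\approx B_t$ if $\mathbf E|A_t-B_t|^2\to0$. By stationarity, this does not depend on $t$. The symbol $\lesssim$ hides constants that do not depend on $n$.

Differentiating $\int f_u=1$ and $\int xf_u=0$ shows that the entries of $s$ and $H$ are orthogonal in $L^2(f)$ to constants and to the coordinate functions. Differentiating $\int\frac12(\log x^2)f_u=u$ shows that $\mathcal I$ is invertible. The Fisher information of $f_u$ equals $\mathcal I$ for every $u$, so

$$
\int(\sqrt{f_u}-\sqrt{f_v})^2\lesssim1\wedge|u-v|^2. \tag{5}
$$

Put $\varrho(u)=|u|^2\wedge|u|^3$, and note that $\varrho(u)^2\le|u|^p$. For bounded $g$, the function $G(u)=\int gf_u$ satisfies, for all $u$,

$$
\big|G(u)-G(0)-u^\top\mathbf E[gs]-\tfrac12uu^\top:\mathbf E[gH]\big|\lesssim\|g\|_\infty\,\varrho(u). \tag{6}
$$

This is Taylor's formula for $|u|\le\delta$ and is immediate otherwise.

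Burkholder's inequality gives $\|\max_{j\le k}|Z_j-Z_0|\|_p\lesssim(k/n)^{1/2}$ for $k\lesssim n$. Hence the average of the last $\lceil\sqrt n\rceil$ values of $\frac12\log\zeta_j^2$ estimates $h_t$ with $L^p$ error $O(n^{-1/4})$. Conditional expectation is a contraction, so

$$
\|D_t\|_p\lesssim n^{-1/4},\qquad \mathbf E\varrho(D_t)^2\lesssim n^{-p/4}=o(1/n). \tag{7}
$$

We also use the following inequality [17, Section V.4]. If $P$ and $P'$ are laws of a finite sequence with transition densities $p_j$ and $p_j'$, then, for an absolute constant $C$,

$$
\mathrm{TV}(P,P')^2\le C\,\mathbf E_P\sum_j\int\big(\sqrt{p_j}-\sqrt{p_j'}\big)^2. \tag{8}
$$

**Lemma A.1.** *Let $u$ be a random vector and $\mathcal F$ a $\sigma$-field, with $\|u\|_p\lesssim n^{-1/4}$ and $|\mathbf E[u\mid\mathcal F]|\lesssim n^{-1/2}$. Then, in $L^2(\mathbf P\otimes dx)$,*

$$
\sqrt{\mathbf E[f_u\mid\mathcal F]}=\sqrt f\,\Big(1+\tfrac12\mathbf E[u\mid\mathcal F]^\top s+\tfrac14\mathbf E[uu^\top\mid\mathcal F]:H\Big)+o(n^{-1/2}).
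$$

*Proof.* Let $\bar u=u\mathbf 1_{|u|\le\delta}$. Replacing $u$ by $\bar u$ on the left costs at most $2\mathbf P(|u|>\delta)=o(1/n)$ in squared norm. Put $y=\mathbf E[f_{\bar u}\mid\mathcal F]/f-1$. Taylor's formula gives

$$
\big|y-\mathbf E[u\mid\mathcal F]^\top s-\tfrac12\mathbf E[uu^\top\mid\mathcal F]:H\big|\lesssim\mathcal M\,\mathbf E[\varrho(u)\mid\mathcal F].
$$

The right side has squared $L^2(\mathbf P\otimes f)$ norm $O(n^{-p/4})$. Finally, $(\sqrt{1+y}-1-y/2)^2\lesssim y^2\wedge y^4\le|y|^{p/2}$, and $|y|\lesssim\mathcal M(n^{-1/2}+\mathbf E[|u|^2\mid\mathcal F])$. So the error from the square root also has squared norm $O(n^{-p/4})$. ∎

Call a function $c(z)$ *admissible* if it is a continuous function of $(\Lambda(z),\Sigma(z))$ on the compact closure of their range. Write $\hat c_t=\mathbf E[c(Z_t)\mid\mathcal Y_t]$. The function $K=\mathcal I^{-1/2}(\mathcal I^{1/2}\Sigma\,\mathcal I^{1/2})^{1/2}\mathcal I^{-1/2}$ is admissible.

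**Lemma A.2.** *If $c$ is admissible, then $\hat c_t\approx c(Z_t)$.*

*Proof.* Take $k$ consecutive blocks of length $\ell=\lfloor n^{3/4}\rfloor$ ending at time $0$. Let $A_i$ be $(n/\ell)^{1/2}$ times the increment of $\hat h$ over block $i$. Let $B_i=\ell^{-1/2}e^{-\hat h_0}\sum\zeta_t$, with the sum over that block. Both are $\mathcal Y_0$-measurable.

Fix $k$. Over these blocks $Z$ varies by $o_P(1)$, and $(n/\ell)^{1/2}D_t=O_P(n^{-1/8})$. Hence

$$
A_i=\Lambda(Z_0)\bar\eta_i+\Gamma(Z_0)\bar\xi_i+o_P(1),\qquad B_i=\bar\eta_i+o_P(1),
$$

where $\bar\eta_i$ and $\bar\xi_i$ are the block sums divided by $\sqrt\ell$. These are independent and have bounded fourth moments.

The averages of $A_iB_i^\top$ and $A_iA_i^\top$ therefore estimate $\Lambda\Omega$ and $\Lambda\Omega\Lambda^\top+\Sigma$ at $Z_0$, with error $O_P(k^{-1/2})+o_P(1)$. Letting $k$ grow slowly gives consistent estimators of $\Lambda(Z_0)$ and $\Sigma(Z_0)$, and so a bounded consistent estimator of $c(Z_0)$. The conditional mean is at least as accurate in $L^2$. ∎

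### A.2 The exact filter

Put $N=\lceil\sqrt n\log n\rceil$ and $M_t=\mathbf E[\sqrt nD_tD_t^\top\mid\mathcal G_{t-N}]$.

**Lemma A.3.** *There are random variables $\epsilon_n\ge0$ with $\mathbf E\epsilon_n\to0$ and $M_N\succeq K(Z_0)-\epsilon_n\mathrm{Id}$.*

*Proof.* Condition on $\mathcal G_0$. In this proof, $\Lambda,\Gamma,\Sigma,K$ without arguments are evaluated at $Z_0$.

*Freezing the coefficients.* Put $y_j=e^{-h_0}\zeta_j$ and $u_j=n^{-1/2}\sum_{i=0}^{j-1}(\Lambda y_i+\Gamma\xi_i)$. Given the earlier pairs $(\xi_i,y_i)$, the vector $y_j$ has density $f_{h_j-h_0}$. Let $\tilde P$ be the law of $(\xi_j,y_j)_{0\le j<N}$ obtained by replacing this density with $f_{u_j}$.

The difference $h_j-h_0-u_j$ is the sum of a drift with $L^2$ norm $O(N/n)$ and

$$
n^{-1/2}\sum_{i<j}\Big[\big\{\Lambda(Z_i)-\Lambda\operatorname{diag}(e^{h_i-h_0})\big\}\eta_i+\{\Gamma(Z_i)-\Gamma\}\xi_i\Big].
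$$

Stop this sum when $|h_i-h_0|$ first exceeds $1$. That happens by time $N$ with probability $O((N/n)^{p/2})$, and the stopped sum has second moment $O((N/n)^2)$. Thus

$$
\mathbf E\big[1\wedge|h_j-h_0-u_j|^2\big]\lesssim(N/n)^2,\qquad j\le N. \tag{9}
$$

By (5) and (8), the distance between $\tilde P$ and the true conditional law satisfies $\mathbf E\,\mathrm{TV}^2\lesssim n^{-1/2}\log^3n$.

*An information bound under $\tilde P$.* Put $\Xi=n^{-1/4}\Gamma\sum_{j<N}\xi_j$ and $s_j=s(e^{-u_j}y_j)$. Under $\tilde P$, the $s_j$ are centered, i.i.d. with covariance $\mathcal I$, and independent of the $\xi_j$. The gradient of the joint log-density in $\xi_i$ is $-S_i$, where

$$
S_i=\xi_i-n^{-1/2}\Gamma^\top\sum_{j>i}s_j.
$$

Integrating in $\xi$ shows that $\tilde{\mathbf E}[T\,S_i^\top]=0$ for every bounded function $T$ of $y$.

Let $\Psi_j=(\mathrm{Id}-n^{-1/2}K\mathcal I)^{N-1-j}$, so that $n^{-1/2}\Psi_j\Sigma=(\Psi_j-\Psi_{j-1})K$. Then

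$$
U:=n^{-1/4}\sum_i\Psi_i\Gamma S_i=n^{-1/4}\sum_j\big\{\Psi_j\Gamma\xi_j-(\Psi_{j-1}-\Psi_{-1})Ks_j\big\}.
$$

Diagonalize $\mathcal I^{1/2}K\mathcal I^{1/2}$. For an eigenvalue $\mu$, put $\alpha=1-\mu/\sqrt n$. Uniformly over the bounded range of $\mu\ge0$, we have $\mu\alpha^N\lesssim1/\log n$ and

$$
n^{-1/2}\mu^2(1+\alpha^2)\sum_{j<N}\alpha^{2j}=\mu\,\frac{1+\alpha^2}{1+\alpha}\,(1-\alpha^{2N})=\mu+o(1).
$$

The first bound gives $|\Psi_{-1}K|\lesssim1/\log n$, so the part of $U$ containing $\Psi_{-1}$ has variance $O(1/\log n)$. The second then gives $\tilde{\mathbf E}UU^\top=K+o(1)$. Also $\tilde{\mathbf E}U\Xi^\top=(\mathrm{Id}-\Psi_{-1})K=K+o(1)$.

The second moment matrix of $\Xi-T-U$ is positive semidefinite. Expanding it yields, uniformly in $Z_0$ and in bounded $T$,

$$
\tilde{\mathbf E}(\Xi-T)(\Xi-T)^\top\succeq K-o(1)\,\mathrm{Id}. \tag{10}
$$

*Return to the true law.* Put $\kappa=1/100$ and

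$$
T_0=n^{1/4}(\hat h_N-h_0)-n^{-1/4}\Lambda\sum_{j<N}y_j,\qquad T=T_0\mathbf 1_{|T_0|\le n^\kappa}.
$$

Given $\mathcal G_0$, these are functions of $y$. We have $\Xi-T_0=n^{1/4}D_N+\Delta$, where $\mathbf E[1\wedge|\Delta|^2]\lesssim n^{-1/2}\log^2n$ by (9). The vector $\Xi$ is conditionally Gaussian with variance $O(\log n)$.

Outside an event of probability $O(n^{-p\kappa})$, we therefore have $|\Delta|\le1$ and $T=T_0$. On the exceptional event, the second moments of $\Xi$, $T$ and $n^{1/4}D_N$ are $o(1)$, by Hölder's inequality and the bound on $T$. Hence $\Xi-T\approx n^{1/4}D_N$.

Under both conditional laws, $\Xi-T$ has fourth moment $O(n^{4\kappa})$. Its two second moment matrices thus differ by $O(n^{2\kappa}\mathrm{TV}^{1/2})$, whose mean tends to zero. The lemma now follows from (10). ∎

Define

$$
v_t=\sqrt nV_t,\qquad k_t=\sqrt n\big(\hat h_{t+1}-\mathbf E[\hat h_{t+1}\mid\mathcal Y_t]\big),\qquad \bar k_t=\Lambda(Z_t)\eta_t+\Gamma(Z_t)\xi_t.
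$$

With $\tilde\beta_t=\beta(Z_t)-\mathbf E[\beta(Z_t)\mid\mathcal Y_t]$, model (2) gives

$$
D_{t+1}+n^{-1/2}k_t=D_t+n^{-1}\tilde\beta_t+n^{-1/2}\bar k_t. \tag{11}
$$

**Lemma A.4.** *We have*

$$
v_t\approx K(Z_t),\qquad k_t\approx K(Z_t)s(\eta_t)+\Lambda(Z_t)\eta_t,\qquad \mathbf E|M_t-v_t|\to0.
$$

*Proof.* Use the norm $|x|_{\mathcal I}^2=x^\top\mathcal Ix$ for vectors. For symmetric matrices, use the inner product $\langle A,B\rangle=\operatorname{tr}(\mathcal IA\mathcal IB)$ and its norm $\|\cdot\|$.

The two terms on the left of (11) are orthogonal, and $\bar k_t$ is orthogonal to the other terms on the right. Stationarity and (7) give

$$
\mathbf E|k_t|_{\mathcal I}^2=\mathbf E|\bar k_t|_{\mathcal I}^2+o(1)=\mathbf E\|K(Z_t)\|^2+\mathbf E|\Lambda(Z_t)\eta_t|_{\mathcal I}^2+o(1). \tag{12}
$$

Put $k_t^\circ=v_ts(\eta_t)+\hat\Lambda_t\eta_t$. Let $g$ be bounded and continuous, and recall that $\hat\eta_t=e^{D_t}\eta_t$ is $\mathcal Y_{t+1}$-measurable. By (11), (6) and (7),

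$$
\begin{aligned}
\mathbf E[k_tg(\hat\eta_t)\mid\mathcal Y_t]&\approx\sqrt n\,\mathbf E[D_tG(D_t)\mid\mathcal Y_t]+\mathbf E[\Lambda(Z_t)\eta_tg(\hat\eta_t)\mid\mathcal Y_t]\\
&\approx v_t\mathbf E[sg]+\hat\Lambda_t\mathbf E[\eta g]=\mathbf E[k_t^\circ g(\eta_t)\mid\mathcal Y_t].
\end{aligned}
$$

Let $c_t$ be $\mathcal Y_t$-measurable and bounded in $L^{p/2}$, as the entries of $v_t$ and $\hat\Lambda_t$ are. Since $p/2>2$, we have $c_tg(\hat\eta_t)\approx c_tg(\eta_t)$. Therefore

$$
\mathbf E[(k_t-k_t^\circ)\,c_t\,g(\eta_t)]\to0.
$$

This extends to all $g\in L^2(f)$ by density, because $c_t$ and $\eta_t$ are independent. So $k_t-k_t^\circ$ is asymptotically orthogonal to $k_t^\circ$. Using (12), Lemma A.2 and $\mathbf E[\eta s^\top]=0$, we obtain

$$
\mathbf E|k_t-k_t^\circ|_{\mathcal I}^2+\mathbf E\|v_t\|^2=\mathbf E\|K(Z_t)\|^2+o(1). \tag{13}
$$

Next, $\hat K_t\approx K(Z_{t-N})$ and $\mathcal IK\mathcal I\succeq0$. Lemma A.3 gives

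$$
\mathbf E\langle v_t,K(Z_t)\rangle=\mathbf E\langle\sqrt nD_tD_t^\top,\hat K_t\rangle=\mathbf E\langle M_t,K(Z_{t-N})\rangle+o(1)\ge\mathbf E\|K(Z_t)\|^2-o(1).
$$

Combining this with (13) yields $\mathbf E|k_t-k_t^\circ|_{\mathcal I}^2+\mathbf E\|v_t-K(Z_t)\|^2\to0$, which proves the first two claims.

Finally, $M_N-K(Z_0)+\epsilon_n\mathrm{Id}$ is positive semidefinite. Its expected trace tends to zero because $\mathbf EM_N=\mathbf Ev_N$. This proves the third claim. ∎

Put $J=\lceil n\tau_0\rceil$. From now on, sums over $t$ run from $0$ to $J-1$. The next lemma converts certain martingales of the observations into martingales of the full model.

**Lemma A.5.** *Let $\omega_t$ be stationary and $\mathcal Y_{t+1}$-measurable, with $\mathbf E[\omega_t\mid\mathcal Y_t]=0$. Suppose that $\omega_t\approx\sum_ic_i(Z_t)g_i(\eta_t)$, a finite sum in which each $c_i$ is admissible and each $g_i\in L^2(f)$ is orthogonal to $1$ and $s$. Then*

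$$
n^{-1/2}\sum_t\omega_t=n^{-1/2}\sum_t\sum_ic_i(Z_t)g_i(\eta_t)+o_P(1).
$$

*Proof.* We write a single term $cg$; the argument is the same for several. Choose a bounded continuous $\tilde g$, orthogonal to $1$ and $s$, within $\epsilon$ of $g$ in $L^2(f)$. This is possible because a dense subspace meets every closed subspace of finite codimension in a dense set. Let $G(u)=\int\tilde gf_u$ and

$$
\tilde\omega_t=\hat c_t\big\{\tilde g(\hat\eta_t)-\mathbf E[G(D_t)\mid\mathcal Y_t]\big\}.
$$

The variables $\omega_t-\tilde\omega_t$ are $\mathcal Y$-martingale differences. So $n^{-1/2}\sum_t(\omega_t-\tilde\omega_t)$ has $L^2$ norm $O(\epsilon)+o(1)$. Now write

$$
\tilde\omega_t-c(Z_t)g(\eta_t)=\Big[\hat c_t\{\tilde g(\hat\eta_t)-G(D_t)\}-c(Z_t)g(\eta_t)\Big]+\hat c_t\big\{G(D_t)-\mathbf E[G(D_t)\mid\mathcal Y_t]\big\}.
$$

The square bracket is a $\mathcal G$-martingale difference with $L^2$ norm $O(\epsilon)+o(1)$, and its normalized sum obeys the same bound. By (6), (7) and $\mathbf E[\tilde gs]=0$, the normalized sum of the last term is

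$$
\frac1{2n}\sum_t\hat c_t\,(\sqrt nD_tD_t^\top-v_t):\mathbf E[\tilde gH]+o_P(1).
$$

By Lemmas A.2 and A.4, we may replace $\hat c_t$ by $c(Z_{t-N})$ and $v_t$ by $M_t$. The summands are then centered, bounded in $L^2$, and uncorrelated at lags of $N$ or more. Their average has variance $O(N/n)\to0$. Let $\epsilon\to0$. ∎

### A.3 Completion of the proof

**Step 1: one-step densities.** Let $p_t$ and $q_t$ be the densities of $e^{-\hat h_t}\zeta_t$ given $\mathcal Y_t$, under the true law and under Algorithm 2. Both are evaluated along the true history. Then

$$
p_t=\mathbf E[f_{D_t}\mid\mathcal Y_t],\qquad q_t=\mathbf E[f_u\mid\mathcal Y_t],\qquad u=(a_t-\hat h_t)-(a'-\hat h')+D',
$$

where primes denote the time-0 variables of an independent copy of the process.

By Definition 4.1 and Lemma A.4, the vector $u^\circ=D'+\frac12n^{-1/2}\mathcal R[\hat K_t-\hat K']$ satisfies $\mathbf E[1\wedge|u-u^\circ|^2]=o(1/n)$. By (5) and joint convexity of the squared Hellinger distance, we may replace $u$ by $u^\circ$. Moreover,

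$$
\sqrt n\,\mathbf E[u^\circ\mid\mathcal Y_t]\approx\tfrac12\mathcal R[\hat K_t-\bar K],\qquad \sqrt n\,\mathbf E[u^\circ u^{\circ\top}\mid\mathcal Y_t]\approx\bar K.
$$

Define the symmetric matrix $H^\perp$ by $M:H^\perp=M:H-\mathcal R_*[M]^\top s$. Its entries are orthogonal to $1$, to $s$ and to the coordinate functions. Put

$$
g^\perp(z,x)=-\tfrac12(K(z)-\bar K):H^\perp(x),\qquad g(z,x)=\theta(z)^\top s(x)+g^\perp(z,x).
$$

Applying Lemma A.1 to $D_t$ and to $u^\circ$ gives

$$
\sqrt n(\sqrt{q_t}-\sqrt{p_t})-\tfrac12\mathbf E[g(Z_t,\cdot)\mid\mathcal Y_t]\sqrt f\to0\quad\text{in }L^2(\mathbf P\otimes dx). \tag{14}
$$

In particular, $\mathbf E\int(\sqrt{q_t}-\sqrt{p_t})^2\lesssim1/n$. Together with (8), this proves (a).

**Step 2: the likelihood ratio.** Both densities are positive. Put

$$
w_t=\sqrt{q_t/p_t}\,(\hat\eta_t)-1,\qquad L_n=\prod_t(1+w_t)^2.
$$

Then $\mathbf EL_n=1$ and $\mathbf E^*\Phi(\Pi_n^*)=\mathbf E[L_n\Phi(\Pi_n)\mid\mathcal Y_0]$.

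We claim that $2\sqrt nw_t\approx g(Z_t,\eta_t)$. In $\mathbf E[g(Z_t,\cdot)\mid\mathcal Y_t]$, replace $s$ and $H^\perp$ by bounded continuous functions within $\epsilon$ of them in $L^2(f)$. Call the result $\tilde g_t$. By (14) and $\mathbf E\int(\sqrt{p_t}-\sqrt f)^2\to0$,

$$
\mathbf E|2\sqrt nw_t-\tilde g_t(\hat\eta_t)|^2=\mathbf E\int\big\{2\sqrt n(\sqrt{q_t}-\sqrt{p_t})-\tilde g_t\sqrt{p_t}\big\}^2\lesssim\epsilon^2+o(1).
$$

Since $\tilde g_t(\hat\eta_t)\approx\tilde g_t(\eta_t)$, the claim follows from Lemma A.2.

Consequently $nw_t^2$ is uniformly integrable and $\max_t|w_t|=o_P(1)$. Let $\sigma^2(z)=\mathbf Eg(z,\eta)^2$, which is admissible. Both $\sum_tw_t^2$ and $\sum_t\mathbf E[w_t^2\mid\mathcal Y_t]$ equal $(4n)^{-1}\sum_t\sigma^2(Z_t)+o_P(1)$. Also $\mathbf E[w_t\mid\mathcal Y_t]=-\frac12\mathbf E[w_t^2\mid\mathcal Y_t]$. Expanding the logarithm gives

$$
\log L_n=n^{-1/2}\sum_t\omega_t-\frac1{2n}\sum_t\sigma^2(Z_t)+o_P(1), \tag{15}
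$$

where $\omega_t=2\sqrt n(w_t-\mathbf E[w_t\mid\mathcal Y_t])\approx g(Z_t,\eta_t)$.

**Step 3: passage to the latent noise.** Put $c=0$ in case (b) and $c=K^{-1}\theta$ in case (c). We show that

$$
n^{-1/2}\sum_t\omega_t=n^{-1/2}\sum_t\big\{c(Z_t)^\top\Gamma(Z_t)\xi_t+g^\perp(Z_t,\eta_t)\big\}+o_P(1). \tag{16}
$$

In case (b), this is Lemma A.5. In case (c), the function $c$ is admissible, and Lemma A.4 gives

$$
\omega_t-\hat c_t^\top k_t\approx g^\perp(Z_t,\eta_t)-c(Z_t)^\top\Lambda(Z_t)\eta_t.
$$

Lemma A.5 applies to this difference. We may exchange $\hat c_t$ and $c(Z_t)$ in a sum against the martingale differences $\bar k_t$. It therefore remains to prove that

$$
n^{-1/2}\sum_t\hat c_t^\top(k_t-\bar k_t)=o_P(1).
$$

Split the time range into $\ell$ nearly equal blocks, and replace $\hat c_t$ by its value at the start of its block. The resulting errors in the sums against $k_t$ and $\bar k_t$ are martingales for $\mathcal Y$ and $\mathcal G$ respectively. Their $L^2$ norms vanish as $n\to\infty$ and then $\ell\to\infty$. Indeed, $c$ is bounded and uniformly continuous, and $|k_t|^2$ and $|\bar k_t|^2$ are uniformly integrable.

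On each block $[i,j)$, identity (11) gives

$$
n^{-1/2}\sum_{i\le t<j}(k_t-\bar k_t)=D_i-D_j+n^{-1}\sum_{i\le t<j}\tilde\beta_t.
$$

This is $o_P(1)$, because $m=d$ implies $\|\tilde\beta_t\|_2\le\|b(h_t)-b(\hat h_t)\|_2\to0$. Thus (16) holds.

**Step 4: the limit.** Let $\chi_n$ be $\mathcal Y_0$-measurable with $|\chi_n|\le1$. Every subsequence has a further subsequence along which $(\chi_n,Z_0)$ converges in law, say to $(\chi,Z(0))$.

The normalized partial sums of $(\eta_t,\xi_t,H^\perp(\eta_t))$ converge to Brownian motions $(W,B,B^\perp)$. These are uncorrelated and hence mutually independent. They are also independent of $(\chi,Z(0))$. By the convergence theorems for stochastic integrals and equations [18, Theorems 2.2 and 5.4], $(\chi_n,\Pi_n,L_n)$ converges jointly in law to $(\chi,\Pi,L)$.

Here $Z$ is the strong solution of $dZ=b\,d\tau+\lambda\,dW+\gamma\,dB$, and $\Pi=(X,[X])$ with $dX=e^hdW$. Note that $|\Gamma^\top c|^2=\theta^\top\mathcal I\theta$ and $\sigma^2=\theta^\top\mathcal I\theta+\mathbf Eg^\perp(\cdot,\eta)^2$. Hence (15) and (16) give $L=L'L''$, where

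$$
L'=\mathcal E\Big(\int c(Z)^\top\Gamma(Z)\,dB\Big)_{\tau_0},\qquad L''=\mathcal E\Big(-\frac12\int(K(Z)-\bar K):dB^\perp\Big)_{\tau_0},
$$

and $\mathcal E$ is the stochastic exponential.

The integrands are bounded, so $\mathbf EL=1$. Since $\mathbf EL_n=1$, the sequence $L_n$ is uniformly integrable. Given $(\chi,Z(0),W,B)$, the factor $L''$ has mean one. Therefore

$$
\mathbf E[\chi_nL_n\Phi(\Pi_n)]\to\mathbf E[\chi L'\Phi(\Pi)],\qquad \mathbf E[\chi_n\Phi(\Pi_n)]\to\mathbf E[\chi\Phi(\Pi)]. \tag{17}
$$

In case (b), $L'=1$. Taking $\chi_n$ to be the sign of $\mathbf E^*\Phi(\Pi_n^*)-\mathbf E[\Phi(\Pi_n)\mid\mathcal Y_0]$ proves validity.

In case (c), Girsanov's theorem shows that $L'$ adds the drift $\Sigma K^{-1}\theta=K\mathcal I\theta$ to $h$. The first limit in (17) is thus $\mathbf E[\chi\,Q_{Z(0)}\Phi]$. The equation for $h$ in (4) has Lipschitz coefficients, so $z\mapsto Q_z\Phi$ is continuous. Hence $Q_{\hat h_0}\Phi\approx Q_{h_0}\Phi$. Taking $\chi_n$ to be the sign of $\mathbf E^*\Phi(\Pi_n^*)-Q_{\hat h_0}\Phi$ proves the first convergence in (c). The second follows in the same way.

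**Step 5: necessity.** Suppose that $\theta(z)\ne0$. The path $[X]$ determines $h$, and the two equations have different drifts at $z$. Hence $P_z\ne Q_z$.

The law $\pi$ is invariant for the true diffusion, by stationarity and the convergence in Step 4. By ellipticity it has full support. The open set $\{\theta\ne0\}$ therefore has positive $\pi$-measure. Some member $\Phi$ of a countable determining class of bounded continuous functionals then satisfies $\int|P_z\Phi-Q_z\Phi|\,\pi(dz)>0$. So the rule is not valid. ∎

## Appendix B. Remaining proofs

**Proof of Proposition 4.2.** The logarithmic rule equals $\hat h_t$. For the corrected rule, (6) and $\mathbf E[D_t\mid\mathcal Y_t]=0$ give

$$
\mathbf E[\psi_n(\hat\eta_t)\mid\mathcal Y_t]=\int\psi_nf+\frac12\int\psi_n\,(V_t:H)f+O\big(\log n\cdot\mathbf E[\varrho(D_t)\mid\mathcal Y_t]\big).
$$

The second term is $\frac12\mathcal R_*[V_t]+o(1)|V_t|$. The claim follows from (7).

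For the power rule, fix a coordinate and suppress its index. Up to a constant, $a_t-\hat h_t=r^{-1}\log(1+w)$, where $w=\mathbf E[e^{rD_t}-1-rD_t\mid\mathcal Y_t]\ge0$. Moreover,

$$
\big|\log(1+w)-\tfrac12r^2V_t\big|\lesssim\mathbf E[\varrho(D_t)\mid\mathcal Y_t]+V_t^2+\mathbf E[e^{r|D_t|}\mathbf 1_{|D_t|>1}\mid\mathcal Y_t].
$$

The first two terms are negligible in Definition 4.1, by (7) and $1\wedge V_t^4\le V_t^{p/2}$. By (3) and Jensen's inequality, $e^{r|D_t|}$ is eventually bounded in each $L^q$. The last term thus has mean $O(n^{-(p/4)(1-1/q)})$, which is $o(1/n)$ for large $q$. This suffices because $1\wedge x^2\le|x|$.

For fixed $n$, each rule with $\ell$ lags converges in probability to its full-past version as $\ell\to\infty$, by martingale convergence. Take $\ell$ large enough that the truncated mean square difference is at most $n^{-2}$. ∎

**Proof of Corollary 4.4.** Part (i) follows from Theorem 4.3(b) and Proposition 4.2.

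For (ii), choose a symmetric $M$ of norm at most $1/2$ with $(\mathcal R-\mathcal R_*)[M]\ne0$. Take $m=d$, $\lambda=0$, $b(z)=-z$ and $\gamma(z)=(\mathrm{Id}+M\sin z_1)\mathcal I^{1/2}$. Then $K(z)=\mathrm{Id}+M\sin z_1$, so $\theta\not\equiv0$.

It remains to check the assumptions. For every $\kappa>0$, the function $\mathcal V(z)=\exp\sqrt{1+\kappa^2|z|^2}$ satisfies, for large $n$ and some $c_1,c_2>0$,

$$
\mathbf E[\mathcal V(Z_1)\mid Z_0]\le(1-c_1/n)\mathcal V(Z_0)+c_2/n. \tag{18}
$$

Indeed, the noise increases the mean of $\mathcal V$ by a factor at most $1+O(\kappa^2/n)$, and the drift dominates this for large $|z|$. Inequality (18) gives a stationary solution with exponential moments bounded in $n$. Every weak limit of the stationary laws is invariant for the limiting diffusion, whose invariant law is unique by ellipticity. So Assumption 1 holds, and Theorem 4.3(c) applies.

For (iii), the Fisher information $\int(\partial_uf_u)^2/f_u$ is constant in $u$. Differentiating it gives $2\mathbf E[sH]-\mathbf Es^3=0$. Fubini's theorem justifies this step, since the absolute integral of the derivative is finite and constant in $u$. Hence $\mathcal R_*=r_*$. Substituting $K=\nu/\sqrt{\mathcal I}$ in (4) gives the drift in (1). ∎

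**Proof of Theorem 5.1.** Inequality (18) holds for small $\kappa$, so Assumption 1 follows as above.

The density of $\pi$ is proportional to $\gamma(z)^{-2}\exp(2\int_0^zb/\gamma^2)$. This function equals $1$ on $[-2,0]$, is at most $1$ on $[-3,-2]$, and is at most $\frac14e^{(z+3)/2}$ for $z\le-3$. Hence $\pi((-\infty,-2))\le3/7$ and $\bar\nu\le10/7$.

For the logarithmic rule, the drift in (1) is $b+\nu(\bar\nu-\nu)$. On $(-\infty,-3]$ it equals $2\bar\nu-3\le-1/7$, and it tends to $-\infty$ as $z\to\infty$. The scale function is therefore finite at $-\infty$ and infinite at $+\infty$. So $h_\tau\to-\infty$ almost surely under $Q_z$.

The coefficients are constant on $(-\infty,-3]$, so $h_\tau/\tau\to2\bar\nu-3<0$. Thus $\int_0^\infty e^{2h_\tau}d\tau<\infty$, and $X_\tau$ converges almost surely. For each $z$, the two $Q_z$-quantiles $l_\tau(z)$ and $u_\tau(z)$ of $X_\tau$ that define the interval stay bounded as $\tau\to\infty$.

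Under both $P_z$ and $Q_z$, the variable $X_\tau$ is a scale mixture of nondegenerate centered Gaussians. Its distribution function is continuous and strictly increasing. By Theorem 4.3(c), the coverage therefore converges as $n\to\infty$ to

$$
\int P_z\big(l_\tau(z)\le X_\tau\le u_\tau(z)\big)\,\pi(dz).
$$

Under $P_z$ the process $h$ is recurrent, so the variance of $X_\tau$ given $h$ tends to infinity almost surely. The integrand thus tends to zero, and dominated convergence proves the first claim.

For the corrected rule, $Q_z=P_z$, and the integrand equals the nominal level. ∎

## References

[1] T. Wang, Y. Zhang and B. Wang. ProbRes: Volatility learning for probabilistic time-series forecasting. arXiv:2606.02117, 2026.

[2] G. Barone-Adesi, K. Giannopoulos and L. Vosper. VaR without correlations for portfolios of derivative securities. *J. Futures Markets* 19, 1999.

[3] L. Pascual, J. Romo and E. Ruiz. Bootstrap prediction for returns and volatilities in GARCH models. *Comput. Statist. Data Anal.* 50, 2006.

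[4] L. Pan and D. N. Politis. Bootstrap prediction intervals for linear, nonlinear and nonparametric autoregressions. *J. Statist. Plann. Inference* 177, 2016.

[5] D. N. Politis and K. Wu. Multi-step ahead prediction intervals for non-parametric autoregressions via bootstrap: consistency, debiasing and pertinence. arXiv:2311.00294, 2023.

[6] D. B. Nelson and D. P. Foster. Filtering and forecasting with misspecified ARCH models II: Making the right forecast with the wrong model. *J. Econometrics* 67, 1995.

[7] G. Buccheri, F. Corsi, F. Flandoli and G. Livieri. The continuous-time limit of score-driven volatility models. *J. Econometrics* 221, 2021.

[8] Y. Wu and P. He. The continuous-time limit of quasi score-driven volatility models. arXiv:2409.14734, 2024.

[9] G. Livieri and G. Palmari. Proper-score observation-driven filters: Tracking efficiency, estimation, and continuous-time limits. arXiv:2608.02828, 2026.

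[10] Y. Wang. Asymptotic nonequivalence of GARCH models and diffusions. *Ann. Statist.* 30, 2002.

[11] D. B. Nelson and D. P. Foster. Asymptotic filtering theory for univariate ARCH models. *Econometrica* 62, 1994.

[12] D. B. Nelson. Asymptotic filtering theory for multivariate ARCH models. *J. Econometrics* 71, 1996.

[13] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.

[14] F. Komaki. On asymptotic properties of predictive distributions. *Biometrika* 83, 1996.

[15] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[16] A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.* 6, 2005.

[17] J. Jacod and A. N. Shiryaev. *Limit Theorems for Stochastic Processes*, 2nd ed. Springer, 2003.

[18] T. G. Kurtz and P. Protter. Weak limit theorems for stochastic integrals and stochastic differential equations. *Ann. Probab.* 19, 1991.
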